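\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CC}{\mathcal{C}}

\title{Exceptional times of controllability to zero\\
for equations with memory of fractional type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equation $K*w'=\Delta w+N*\Delta w+F$ when the Laplace
transforms of the kernels satisfy sectorial conditions at infinity. Pandolfi
proved that controllability to zero at all the times of an open set, with smooth
compactly supported controls, forces such an equation to be the heat equation.
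We allow arbitrary integrable localized controls. If $K$ contains a Dirac mass,
we prove that two times are enough for this conclusion and that one is not:
there are equations with memory which are controllable to zero at exactly one
time, and they are characterized by an identity involving an entire function.
If $K$ has no Dirac mass and a dissipativity condition holds, controllability
to zero fails at every time.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with $C^2$
boundary, and let $*$ denote convolution in time on $(0,t)$. The subject of this
paper is the system
\begin{equation}\label{eq:sys}
K*w'=\Delta w+N*\Delta w+F,\qquad w(0)=w_0\in L^2(\Omega),\qquad
w=f\ \text{ on }\partial\Omega .
\end{equation}
Here $K=k_0\delta+K_0$, where $\delta$ is the Dirac mass, $k_0\ge0$, and $K_0$,
$N$ are locally integrable. The choice $K=\delta$ gives the Coleman--Gurtin
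equation, and $K=t^{-\alpha}/\Gamma(1-\alpha)$ gives the Caputo derivative.

The distributed control $F$ acts in a nonempty open set $\Omega_a\subset\Omega$
with $\Omega\setminus\overline{\Omega_a}\neq\emptyset$. The boundary control $f$
acts in a nonempty relatively open set $\Gamma_a\subseteq\partial\Omega$. An
\emph{integrable control} is a function of class $L^1$ in time and $L^2$ in space.

A hat denotes the Laplace transform, and we put
\[
J(\lambda)=1+\hat N(\lambda),\qquad
\psi(\lambda)=\frac{\lambda\hat K(\lambda)}{J(\lambda)} .
\]
Assumption~\ref{ass} below requires, among other things, that $\psi$ be
holomorphic near infinity in a sector wider than a half plane. It is implied by
the assumptions of Pandolfi's paper~\cite{P}. With $\CC$ the boundary of that
truncated sector, we introduce the functions
\begin{equation}\label{eq:Psi}
\Psi_k(t)=\frac1{2\pi i}\int_{\CC}e^{\lambda t}\,\psi(\lambda)^k\,
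\frac{\dd\lambda}{\lambda},\qquad t>0,\quad k\ge1 .
\end{equation}

\begin{Definition}
System~\eqref{eq:sys} is \emph{controllable to zero at time $T$} from $\Omega_a$
(from $\Gamma_a$) if for every $w_0$ there is an integrable control acting
there such that $w\in C([0,T];L^2(\Omega))$ and $w(T)=0$.

As in~\cite{P}, the system is \emph{reducible to the heat equation} if
$K=c(\delta+N)$ for some $c>0$, that is, if $\psi(\lambda)=c\lambda$.

A time $T>0$ is \emph{critical} if $\Psi_k(T)=0$ for every $k\ge1$.
\end{Definition}

The main theorem of~\cite{P} states that the system is always approximately
controllable, and that it is reducible to the heat equation if it is
controllable to zero, by $C^\infty$ controls with compact support, at every time
of an open set. Its proof leaves undecided a discrete set of times, the zeros of
$\Psi_1$. We sharpen the second statement as follows.

\begin{Theorem}\label{th:main}
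Let Assumption~\ref{ass} hold, and let system~\eqref{eq:sys} be not reducible to
the heat equation.
\begin{enumerate}
\item\label{it:an} The critical times have no accumulation point in
$(0,+\infty)$. Let $T$ be noncritical, let $D\subseteq\Omega$ be open, and let
$F$, $f$ be integrable controls with $F=0$ on $D\times(0,T)$. If $w(T)=0$ in
$D$, then $w_0$ is real analytic in $D$. In particular the system is not
controllable to zero at time $T$.
\item\label{it:zero} If $k_0=0$ and $\re\psi$ is bounded below on some right half
plane, there is no critical time.
\item\label{it:one} If $k_0>0$, there is at most one critical time.
\item\label{it:pos} If $k_0>0$ and $T$ is critical, the system is controllable
to zero at time $T$ from every $\Omega_a$, with
$F\in C^\infty([0,T];L^2(\Omega_a))$, and from every $\Gamma_a$, with
$f\in L^2(0,T;L^2(\Gamma_a))$.
\end{enumerate}
\end{Theorem}

When $k_0>0$, passing to $w(k_0t)$ replaces $\psi(\lambda)$ by
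$\psi(\lambda/k_0)$ and $\Psi_k(t)$ by $\Psi_k(k_0t)$. So we may take $k_0=1$.
The next theorem shows that a critical time can occur, and tells when.

\begin{Theorem}\label{th:class}
Let $T>0$.
\begin{enumerate}
\item\label{it:char} Let Assumption~\ref{ass} hold with $k_0=1$. Then $T$ is
critical if and only if there is an entire function $g$ of exponential type
zero, with $g(0)=1$, such that
\begin{equation}\label{eq:id}
g(\psi(\lambda))\,e^{T\psi(\lambda)}\,\frac{\psi'(\lambda)}{\psi(\lambda)}
=\frac{e^{T\lambda}}{\lambda}.
\end{equation}
In this case the uncontrolled solution satisfies $w(T)=g(A)e^{TA}w_0$, where $A$
is the Dirichlet Laplacian.
\item\label{it:param} Let $g$ be a real entire function of order less than $1$
with $g(0)=1$. Suppose that $g(x)>0$ for large $x>0$ and that $g$ has finitely
many zeros in some sector $|\arg z|\le\vartheta_0$, $\vartheta_0>\pi/2$. Then
\eqref{eq:id} holds for a system with $K=\delta$ which satisfies
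Assumption~\ref{ass}. Among the systems with $k_0=1$ which satisfy that
assumption, $g$ and $T$ determine $\psi$, and $\psi(\lambda)\equiv\lambda$ if and
only if $g\equiv1$.
\item\label{it:ex} For $T=1$ and $g(z)=1+z/4$, this system satisfies all the
assumptions of~\cite{P}, and $\hat N(\lambda)=O(\log|\lambda|/|\lambda|)$. It is
controllable to zero at time $1$ and at no other time.
\end{enumerate}
\end{Theorem}

Thus, \emph{for $k_0>0$, controllability to zero at two distinct times singles
out the heat equation, and controllability at one time does not.} For the usual
kernels the exceptional time is absent.

\begin{Corollary}\label{cor}
Under the hypotheses of Theorem~\ref{th:main}, there is no critical time, and
hence no time of controllability to zero, in each of the following cases:
\begin{enumerate}
\item\label{it:log} $k_0>0$ and $\psi(\lambda)-k_0\lambda=o(\log|\lambda|)$ at
infinity in the sector of Assumption~\ref{ass};
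\item\label{it:pow} $K_0$ and $N$ are finite real linear combinations of powers
$t^{-\alpha}$ with $\alpha<1$.
\end{enumerate}
\end{Corollary}

By item~\ref{it:ex} of Theorem~\ref{th:class}, $o$ cannot be replaced by $O$ in
the first case.

\begin{Remark}[On the scope of the results]
If $k_0=0$ and $\re\psi$ is unbounded below on every right half plane, we obtain
only item~\ref{it:an} of Theorem~\ref{th:main}. The controls in
item~\ref{it:pos} may act up to time $T$; we do not claim that they can have
compact support in $(0,T)$, or that the solution stays at zero after $T$.
\end{Remark}

Section~\ref{sec:an} proves item~\ref{it:an} of Theorem~\ref{th:main}.
Section~\ref{sec:crit} derives~\eqref{eq:id} and counts the critical times.
The controls are constructed in Section~\ref{sec:pos} and the exceptional kernels
in Section~\ref{sec:ex}, which ends with the proof of the corollary. The facts
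from complex analysis quoted as (A1)--(A4) are in the Appendix. The letters $c$
and $C$ denote positive constants which may change from line to line.

\subsection{The assumptions and the meaning of the solutions}

For $R>0$ and $\pi/2<\vartheta<\pi$ let
$S(R,\vartheta)=\{\lambda:\ |\lambda|\ge R,\ |\arg\lambda|\le\vartheta\}$.

\begin{Assumption}\label{ass}
The kernels $K_0$, $N$ are real, and their Laplace integrals converge absolutely
in some right half plane. The transforms extend holomorphically to a
neighborhood of some $S=S(R,\vartheta)$, and:
\begin{enumerate}
\item[(i)] $J\ne0$ on $S$, and $\hat K\to k_0$, $\hat N\to0$ as
$\lambda\to\infty$ in $S$;
\item[(ii)] there are $c,\gamma,\epsilon_0>0$ such that
$|\psi(\lambda)|\ge c|\lambda|^\gamma$ and $|\arg\psi(\lambda)|\le\pi-\epsilon_0$
on $S$.
\end{enumerate}
\end{Assumption}

We are free to increase $R$ and to decrease $\vartheta$. The path $\CC$ is
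$\partial S$, run from the lower to the upper half plane. By $\ell$ we denote a
line $\re\lambda=x_0$, with $x_0>R$ as large as needed, run upwards.

Put $\kappa=\sin(\epsilon_0/2)$. Multiplying by $e^{-i(\arg z)/2}$ and taking
real parts, we get
\begin{equation}\label{eq:sect}
|za+b|\ge\kappa\,(|z|a+b)\qquad\text{for } a,b\ge0,\quad|\arg z|\le\pi-\epsilon_0 .
\end{equation}
Let $A=\Delta$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$. We fix a real
orthonormal basis with $A\phi_n=-\mu_n\phi_n$ and $0<\mu_1\le\mu_2\le\dots$, and
we recall that $\mu_n\ge cn^{2/d}$. By~\eqref{eq:sect},
$\|(\psi-A)^{-1}\|\le1/(\kappa|\psi|)$ on $S$.

Let $G:L^2(\partial\Omega)\to L^2(\Omega)$ be the harmonic extension, which is a
bounded operator. We extend the controls by zero for $t>T$. As in~\cite{P}, the
solution is defined through its transform $\hat w=W+U$, where
\begin{equation}\label{eq:hat}
W=\frac\psi\lambda(\psi-A)^{-1}w_0,\qquad
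U=\frac1J(\psi-A)^{-1}\hat F+\bigl[I-\psi(\psi-A)^{-1}\bigr]G\hat f .
\end{equation}
By (A1), $W$ is the transform of $E(t)w_0$, where
\[
E(t)=\frac1{2\pi i}\int_{\CC}e^{\lambda t}\,\psi(\psi-A)^{-1}\frac{\dd\lambda}\lambda .
\]
The family $E(t)$ is bounded near $t=0$ and tends strongly to $I$, since
$W-w_0/\lambda=O(|\lambda|^{-1-\gamma})$ for $w_0$ in the domain of $A$.

The function $U$ is holomorphic and bounded for $\re\lambda\ge x_0$. So it is the
transform of an $L^2(\Omega)$-valued distribution supported in $t\ge0$. This
distribution need not be continuous. We shall see in Section~\ref{sec:an} that it
is smooth in $t$ locally in every open set $D$ where $F$ vanishes. This gives
the meaning of ``$w(T)=0$ in $D$''.

\subsubsection{Examples of kernels}

Assumption~\ref{ass} keeps from \cite[Assumption~4]{P} only the conditions at
infinity. If $k_0>0$, condition (ii) follows from (i) after increasing $R$.

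The hypothesis in item~\ref{it:zero} of Theorem~\ref{th:main} is a dissipativity
condition. It holds, for any admissible $N$, if
$\hat K\sim a\lambda^{\alpha-1}$ in $S$ with $a>0$ and $0<\alpha<1$. It also holds
if $N=0$ and $K=K_0$ is nonnegative and nonincreasing, as for derivatives of
distributed order. Indeed, in that case
$\psi(\lambda)=K(+\infty)+\int_0^\infty(1-e^{-\lambda s})\,(-\mathrm dK(s))$.

The first case of Corollary~\ref{cor} covers $K=\delta$ with $N$ a finite sum of
exponentials. The second covers the three fractional families examined
in~\cite{P}.

\subsection{Comments on earlier work}

For $K=\delta$, lack of controllability to zero was proved in~\cite{GI} for a
constant kernel. Halanay and Pandolfi~\cite{HP} proved it for $C^1$ kernels, at
the times where the resolvent kernel of $N$ is not zero; in our setting this
resolvent kernel is $-\Psi_1$. The framework of the present paper, the function
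$\Psi_1$ and the discreteness of its zeros come from~\cite{P}.

Chorfi, Et-tahri and Maniar~\cite{CEM} recently excluded controllability to zero
for the Caputo equation at every time, with distributed controls bounded in
time. Their criterion applies to abstract selfadjoint operators. For the
Laplacian on a $C^2$ domain, items~\ref{it:an} and~\ref{it:zero} of
Theorem~\ref{th:main} extend their result to general kernels and to integrable
distributed and boundary controls, and they add a necessary condition on each
controllable datum. The stronger requirement of remaining at rest is ruled out
for fractional equations in~\cite{LZ}.

Wang, Zhang and Zuazua~\cite{WZZ,WZZ2} study a memory term $M*w$ of order zero,
with $M\neq0$ analytic on $[0,+\infty)$, origin included. They expand the flow in
powers of $A^{-1}$ and show that the coefficients never vanish all together. The
idea of using the whole sequence~\eqref{eq:Psi} is taken from there;
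Theorem~\ref{th:class} shows that the corresponding nonvanishing statement is
false in the class of~\cite{P}. Souza and Vanlaere~\cite{SV} give a hierarchy of
sufficient conditions for noncontrollability with smooth kernels that depend on
$x$. Decay estimates away from the control region are used in
both~\cite{CEM} and~\cite{SV}, as they are here.

Controllability to zero is known for certain memory terms of order zero whose
kernels vanish very fast at the final time~\cite{TG}. We know of no earlier
positive example in the class of~\cite{P}, apart from the heat equation, and of
no earlier bound on the number of times of controllability in that class.

Our controls are obtained by a moment method in the spirit of~\cite{FR},
combined with the spectral inequality that originates in~\cite{LR}. The last step
of Section~\ref{sec:an} is the simplest case of the theorem on elliptic
iterates~\cite{KN}. Passing from vanishing moments on a curve to a vanishing
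Cauchy integral is a classical device; see for instance~\cite{We}.

\section{Lack of controllability at the noncritical times}\label{sec:an}

In this section we prove item~\ref{it:an} of Theorem~\ref{th:main}. The controls
enter only through the following standard estimate of Agmon type.

\begin{Lemma}\label{le:loc}
Let $D'\Subset D$ be open sets. There is $c>0$ such that, if
$|\arg z|\le\pi-\epsilon_0$ and $u\in L^2(D)$ solves $\Delta u=zu$ in $D$, then
$\|u\|_{L^2(D')}\le2e^{-c|z|^{1/2}}\|u\|_{L^2(D)}$.
\end{Lemma}

\begin{proof}
Choose a Lipschitz function $\rho\ge0$ with compact support in $D$, with
$|\nabla\rho|\le1$ and $\rho\ge\rho_0>0$ on $D'$. Put $a=\kappa|z|^{1/2}/2$ and
$\eta=e^{a\rho}-1$. The function $u$ is smooth in $D$. Testing the equation with
$\eta^2\bar u$ and using~\eqref{eq:sect}, we obtain
\[
\kappa\bigl(|z|\,\|\eta u\|^2+\|\eta\nabla u\|^2\bigr)
\le2\|\eta\nabla u\|\,\|u\nabla\eta\| .
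\]
Hence $2a\|\eta u\|\le\|u\nabla\eta\|\le a\|\eta u\|+a\|u\|$. So
$\|\eta u\|\le\|u\|$ and $\|e^{a\rho}u\|\le2\|u\|$.
\end{proof}

Let $F=0$ on $D\times(0,T)$ and fix a ball $D'\Subset D$. By~\eqref{eq:hat},
\begin{equation}\label{eq:loc}
\Delta W=\psi W-\frac\psi\lambda w_0,\qquad\Delta U=\psi U\qquad\text{in }D .
\end{equation}
The lemma gives $\|U(\lambda)\|_{L^2(D')}\le Ce^{-c|\psi(\lambda)|^{1/2}}$ for
$\re\lambda\ge x_0$. Since $|\psi|\ge c|\lambda|^\gamma$, the inverse transform of
$U$ is a smooth function of $t$ with values in $L^2(D')$, as announced.

For $k\ge0$ define, in $L^2(D')$,
\[
r_k=\frac1{2\pi i}\int_{\CC}e^{\lambda T}\psi^kW\dd\lambda
+\frac1{2\pi i}\int_\ell e^{\lambda T}\psi^kU\dd\lambda .
\]
Then $r_0=w(T)$ in $D'$, and~\eqref{eq:loc} gives, in the sense of distributions,
\begin{equation}\label{eq:rec}
\Delta r_k=r_{k+1}-\Psi_{k+1}(T)\,w_0 .
\end{equation}
Since $|\psi|\le C|\lambda|$, the integrals over $\CC$ which appear in $r_k$ and in
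$\Psi_k(T)$ are bounded by $C^{k+1}k!$. On $\ell$ we use
$|\psi|^ke^{-c|\psi|^{1/2}/2}\le(2/c)^{2k}(2k)!$ and the integrability of
$e^{-c|\psi|^{1/2}/2}$. Therefore
\begin{equation}\label{eq:rk}
\|r_k\|_{L^2(D')}+|\Psi_k(T)|\le C^{k+1}(2k)!\,,\qquad k\ge1 .
\end{equation}

Now let $r_0=0$, let $T$ be noncritical, and let $m$ be the first index with
$\Psi_m(T)\ne0$. By~\eqref{eq:rec}, $r_k=0$ for $k<m$ and $r_m=\Psi_m(T)w_0$.
Applying $\Delta^n$ and using~\eqref{eq:rec} again, we find
\[
\Psi_m(T)\,\Delta^nw_0=r_{m+n}-\sum_{j=1}^n\Psi_{m+j}(T)\,\Delta^{n-j}w_0 .
\]
By induction, $\Delta^nw_0\in L^2(D')$ for every $n$. Put
$a_n=\|\Delta^nw_0\|_{L^2(D')}/(2n)!$. We have
$(2m+2j)!\le4^{m+j}(2m)!(2j)!$ and $(2j)!(2n-2j)!\le(2n)!$, so~\eqref{eq:rk}
gives a constant $B$ such that
\[
a_n\le B^{n+1}+\sum_{j=1}^nB^{j+1}a_{n-j}.
\]
Choose $B_1>B$ with $B\sum_{j\ge1}(B/B_1)^j\le1/2$. Induction gives
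$a_n\le2BB_1^n$. Hence the series
\[
\sum_{n\ge0}\frac{(-1)^ny^{2n}}{(2n)!}\,\Delta^nw_0(x)
\]
converges in $L^2(D')$, uniformly for small $|y|$. Its sum is weakly harmonic in
$(x,y)$, hence real analytic, and it equals $w_0$ for $y=0$. So $w_0$ is real
analytic in $D$. In particular a nowhere analytic datum cannot be steered to zero
at any noncritical time, whatever $\Omega_a$ and $\Gamma_a$ are.

It remains to see that the critical times do not accumulate; here we
follow~\cite{P}. The function $\Psi_1$ is analytic on $(0,+\infty)$. If its zeros
accumulate there, then $\Psi_1\equiv0$. Now $\Psi_1$ is the second derivative of
the inverse transform of $\psi/\lambda^3$, and by (A1) this inverse transform is
$O(t)$ at $0$. So it equals $at$ for a constant $a$, and $\psi=a\lambda$.
By Assumption~\ref{ass}, $a=k_0>0$, and the system is reducible. \qed

\section{Critical times and reducibility to the heat equation}\label{sec:crit}

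We prove items~\ref{it:zero} and~\ref{it:one} of Theorem~\ref{th:main} and
item~\ref{it:char} of Theorem~\ref{th:class}. Fix $T>0$. For $r\ge R$ let
$\CC_r=\partial S(r,\vartheta)$, and define
\begin{equation}\label{eq:h}
h(z)=\frac1{2\pi i}\int_{\CC_r}e^{T\zeta}\,\frac{\psi(\zeta)}{\psi(\zeta)-z}\,
\frac{\dd\zeta}\zeta ,
\end{equation}
where $r$ is any radius such that $z\notin\psi(S(r,\vartheta))$. Every large $r$
is allowed, because $\psi\to\infty$, and by Cauchy's theorem the value does not
depend on $r$. So $h$ is entire, and
\[
h(0)=1,\qquad E(T)\phi_n=h(-\mu_n)\phi_n .
\]
If $k_0>0$ we can take $r=R+C|z|$ with $|\psi|\ge2|z|$ on $S(r,\vartheta)$.
In that case $h$ is of exponential type.

For $z\notin\psi(\CC)$, let $H(z)$ be the integral~\eqref{eq:h} taken over the
fixed path $\CC=\CC_R$. On the negative real axis $H=h$.

\begin{Lemma}\label{le:flat}
Let $T$ be critical, and let $s>0$ satisfy $k_0s<T|\cos\vartheta|$. There is
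$C_s$ such that $|H(z)|\le C_s\epsilon^{-1}e^{-s|z|}$ whenever $\epsilon>0$ and
$|\psi-z|\ge\epsilon|\psi|$ on $\CC$. In particular, by~\eqref{eq:sect},
\begin{equation}\label{eq:decay}
|h(-\mu)|\le C_s\kappa^{-1}e^{-s\mu},\qquad\mu\ge0 .
\end{equation}
\end{Lemma}

\begin{proof}
For $k\ge0$ we have
\[
z^k\frac\psi{\psi-z}=\frac{\psi^{k+1}}{\psi-z}-\sum_{j=1}^kz^{k-j}\psi^j .
\]
Since $T$ is critical, the sum contributes nothing to the integral. Thus
\[
|z|^k|H(z)|\le\frac1{2\pi\epsilon}\int_{\CC}|e^{T\zeta}|\,|\psi(\zeta)|^k\,
\frac{|\mathrm d\zeta|}{|\zeta|}.
\]
Multiply by $s^k/k!$ and sum over $k$. The left side becomes $e^{s|z|}|H(z)|$. The
integral on the right is then finite, because $|\psi(\zeta)/\zeta|\to k_0$.
\end{proof}

\subsection{The case $k_0=0$}

Let $\re\psi\ge-a$ for $\re\lambda\ge x_0$, with $a\ge0$, and let
$\re z\le-a-1$. Write $\psi/(\psi-z)=1+z/(\psi-z)$ in~\eqref{eq:h}. Since
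$1/(\zeta(\psi(\zeta)-z))=O(|\zeta|^{-1-\gamma})$, in the second term we can move
$\CC_r$ to a vertical line on its right, and then move this line to $\ell$. No
pole is crossed, so
\[
h(z)=1+\frac z{2\pi i}\int_\ell\frac{e^{T\zeta}}{\psi(\zeta)-z}\,\frac{\dd\zeta}\zeta .
\]
On $\ell$ we have $|\psi-z|\ge1$, and hence $|\psi|\le(1+|z|)|\psi-z|$. It follows
that $h(z)/z^2$ is bounded on the half plane $\re z\le-a-1$.

If $T$ were critical, \eqref{eq:decay} would hold for every $s>0$, because
$k_0=0$. Then (A2) would give $h\equiv0$, against $h(0)=1$. This proves
item~\ref{it:zero} of Theorem~\ref{th:main}. \qed

\subsection{The case $k_0>0$}\label{sec:k1}

We take $k_0=1$, so that $\psi(\lambda)/\lambda\to1$. By (A3), after shrinking $S$
we may assume that $\psi$ is injective on $S$ and that $\psi'\to1$. Its inverse
$\chi$ is defined on
\[
S_1=S(R_1,\vartheta_1),\qquad\pi/2<\vartheta_1<\min\{\vartheta,2\pi/3\},
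\]
is real on the real axis, and satisfies $\chi(z)/z\to1$ and $\chi'(z)\to1$.
Since $|\arg\psi|\to\vartheta$ along $\CC$, we can take $R_1$ so large that, for
some $\epsilon>0$,
\begin{equation}\label{eq:sep}
|\psi(\zeta)-z|\ge\epsilon|\psi(\zeta)|\qquad\text{for }\zeta\in\CC,\ z\in S_1 .
\end{equation}

The next lemma turns the infinitely many conditions $\Psi_k(T)=0$ into one exact
identity.

\begin{Lemma}\label{le:exact}
If $T$ is critical, then
\begin{equation}\label{eq:exact}
h(z)=\frac{z\chi'(z)}{\chi(z)}\,e^{T\chi(z)},\qquad z\in S_1 .
\end{equation}
\end{Lemma}

\begin{proof}
Let $z\in S_1$ and let $r$ be large. Between $\CC$ and $\CC_r$ the integrand
in~\eqref{eq:h} has one pole, at $\zeta=\chi(z)$, and it is simple. The residue
theorem gives
\[
h(z)=H(z)+\frac{z\chi'(z)}{\chi(z)}\,e^{T\chi(z)} .
\]
By~\eqref{eq:sep} and Lemma~\ref{le:flat}, $H$ is holomorphic and $O(e^{-s|z|})$
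on $S_1$ for some $s>0$. As $S_1$ contains the half plane $\re z\ge R_1$, (A2)
gives $H=0$ on $S_1$.
\end{proof}

\paragraph{The proof of item~\ref{it:one} of Theorem~\ref{th:main}.}
Suppose that $T_1<T_2$ are critical, and let $h_1$, $h_2$ be the corresponding
entire functions. By~\eqref{eq:exact}, on $S_1$ we have
\[
\frac{h_2}{h_1}=e^{(T_2-T_1)\chi},\qquad
\chi'=\frac1{T_2-T_1}\Bigl(\frac{h_2'}{h_2}-\frac{h_1'}{h_1}\Bigr),\qquad
\frac{\chi'}\chi=\frac1z+\frac{\chi''}{\chi'}+T_1\chi'-\frac{h_1'}{h_1}.
\]
The second equality extends $\chi'$ to a meromorphic function on $\mathbb C$. The
third then does the same for $\chi'/\chi$. Hence their quotient $\chi$ extends
meromorphically to $\mathbb C$, and the equalities persist.

A pole of $\chi$ would be an essential singularity of $h_2/h_1$. So $\chi$ is
entire, and $h_1$, $h_2$ have the same zeros with the same multiplicities. Both
are of exponential type, so Hadamard's factorization shows that $\chi$ is affine.
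Since $\chi(z)/z\to1$, we have $\chi(z)=z+b$. Finally
$h_1(z)=ze^{T_1(z+b)}/(z+b)$ is entire only if $b=0$. Thus
$\psi(\lambda)=\lambda$, and the system is reducible. \qed

\paragraph{The proof of item~\ref{it:char} of Theorem~\ref{th:class}.}
Let $T$ be critical and put $g(z)=e^{-Tz}h(z)$. Then $g(0)=1$ and
$E(T)=g(A)e^{TA}$. Identity~\eqref{eq:id} is~\eqref{eq:exact} with
$z=\psi(\lambda)$; it holds on all of $S$ by analytic continuation. Moreover
\begin{equation}\label{eq:g}
g(z)=e^{T(\chi(z)-z)}\,(1+o(1))\qquad\text{as }z\to\infty\text{ in }S_1 ,
\end{equation}
so $|g(z)|\le e^{o(|z|)}$ on $S_1$. For each $\epsilon>0$, the function
$g(z)e^{\epsilon z}$ is of exponential type and is bounded on the sides of the
sector $|\arg z|\ge\vartheta_1$, whose opening is less than $\pi$. By the
Phragm\'en--Lindel\"of theorem it is bounded in that sector. So $g$ has type zero.

Conversely, let~\eqref{eq:id} hold with $g$ of type zero. The substitution
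$z=\psi(\lambda)$ gives
\[
\Psi_k(T)=\frac1{2\pi i}\int_{\psi(\CC)}z^{k-1}g(z)e^{Tz}\dd z,\qquad k\ge1 .
\]
The integrand is entire. It is exponentially small on the vertical segments which
join $\psi(re^{i\vartheta})$ to $\psi(re^{-i\vartheta})$, as $r\to+\infty$. Hence
$\Psi_k(T)=0$. Since~\eqref{eq:id} determines $g$, this $g$ is the one found
above. \qed

\section{Controllability to zero at a critical time}\label{sec:pos}

By~\eqref{eq:decay}, at a critical time the coefficients of $E(T)w_0$ decay like
$e^{-s\mu_n}$. We must show that states of this kind are reached exactly in the
presence of memory. This is true at every time.

\begin{Theorem}\label{th:reach}
Let Assumption~\ref{ass} hold with $k_0>0$, and let $T>0$. There is $\sigma>0$
with the following property. If $y=\sum y_n\phi_n$ and
$\sum|y_n|e^{\sigma\mu_n^{2/3}}<+\infty$, then there is
$F\in C^\infty([0,T];L^2(\Omega_a))$ such that the solution with $w_0=0$ and $f=0$
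satisfies $w(T)=y$.
\end{Theorem}

We use the spectral inequality: there is $C_1$, which depends on $\Omega$ and
$\Omega_a$, such that
\begin{equation}\label{eq:spec}
\|\xi\|_{L^2(\Omega)}\le C_1e^{C_1\sqrt\Lambda}\|\xi\|_{L^2(\Omega_a)}
\qquad\text{for }\Lambda>0,\quad\xi\in\operatorname{span}\{\phi_m:\mu_m\le\Lambda\}.
\end{equation}
It is proved in \cite[Theorem~3]{AEWZ} for bounded, Lipschitz, locally
star-shaped domains, a class which contains the $C^1$ domains.

We keep the notation of Section~\ref{sec:k1}, with $k_0=1$. Functions on
$\Omega_a$ are extended by zero, and $\langle u,v\rangle=\int_\Omega uv\dd x$. Put
$\tau=T/2$ and
\[
\Xi(z)=\tau\max\{\re\chi(z),0\}\quad\text{for }z\in S_1,\qquad
\Xi(z)=0\quad\text{for }z\notin S_1 .
\]
The following lemma is proved at the end of the section.

\begin{Lemma}\label{le:mult}
There are entire functions $v_n$ and constants $C_0,c_0>0$ such that
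$v_n(-\mu_n)=1$ and
\[
|v_n(z)|\le C_0\exp\bigl(C_0\mu_n^{2/3}+\Xi(z)-c_0\,\mu_n^{-1/12}|z|^{3/4}\bigr),
\qquad z\in\mathbb C,\quad n\ge1 .
\]
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{th:reach}]
There are two steps. We first solve an interpolation problem, and then we read
off the control from its solution.

\emph{Step 1.} Let $\sigma=C_0+2$. We construct an entire function $V$ with values
in $L^2(\Omega_a)$ such that
\begin{equation}\label{eq:V}
\langle V(-\mu_m),\phi_m\rangle=y_m\ \ (m\ge1),\qquad
\|V(z)\|\le C(j)\,(1+|z|)^{-j}e^{\Xi(z)}\ \ (j\ge0).
\end{equation}
Let $M\ge1$. By~\eqref{eq:spec} and the Riesz representation theorem, there are
$q_n\in L^2(\Omega_a)$ with
\[
\langle q_n,\phi_m\rangle=\delta_{nm}\quad\text{if }\mu_m\le M\mu_n,\qquad
\|q_n\|\le C_1e^{C_1\sqrt{M\mu_n}} .
\]
We look for $V(z)=\sum_n\xi_nv_n(z)q_n$, with $(\xi_n)$ in the Banach space $X$ of
sequences such that $\sum|\xi_n|e^{\sigma\mu_n^{2/3}}<+\infty$. The interpolation
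conditions read
\begin{equation}\label{eq:lin}
\xi_m+\sum_ne_{mn}\xi_n=y_m ,
\end{equation}
where $e_{mn}=v_n(-\mu_m)\langle q_n,\phi_m\rangle$ if $\mu_m>M\mu_n$, and
$e_{mn}=0$ otherwise. In the first case $\mu_n^{-1/12}>M^{1/12}\mu_m^{-1/12}$.
Since $\Xi(-\mu_m)=0$, we get
\[
|e_{mn}|\le C_0C_1\exp\bigl(C_0\mu_m^{2/3}+C_1\mu_m^{1/2}-c_0M^{1/12}\mu_m^{2/3}\bigr).
\]
The constants do not depend on $n$ or $M$, and $\mu_m\ge cm^{2/d}$. So we can fix
$M$ such that $\sum_m|e_{mn}|e^{\sigma\mu_m^{2/3}}\le1/2$ for every $n$. Then the
matrix $(e_{mn})$ has norm at most $1/2$ on $X$, and~\eqref{eq:lin} has a solution
in $X$.

With $M$ fixed we have $\|q_n\|\le Ce^{\mu_n^{2/3}}$. Also, with constants that
depend on $j$,
\[
(1+|z|)^j\exp\bigl(-c_0\mu_n^{-1/12}|z|^{3/4}\bigr)\le C\mu_n^{j/9}\le Ce^{\mu_n^{2/3}} .
\]
Hence $(1+|z|)^j\|v_n(z)q_n\|\le Ce^{\sigma\mu_n^{2/3}}e^{\Xi(z)}$. So the series
for $V$ converges locally uniformly, and~\eqref{eq:V} holds.

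\emph{Step 2.} Let $\mathcal E(t)$ be the inverse transform of
$J^{-1}(\psi-A)^{-1}$, given by (A1) with $p=1$. The solution with $w_0=0$ and
$f=0$ is $\mathcal E*F$. Take $x_0$ so large that $\psi$ maps the half plane
$\re\lambda\ge x_0$ into $S_1$. There $\Xi(\psi(\lambda))=\tau\re\lambda$. Define
\[
u(t)=\frac1{2\pi i}\int_\ell e^{-\lambda t}J(\lambda)\psi'(\lambda)V(\psi(\lambda))\dd\lambda .
\]
By~\eqref{eq:V}, $u\in C^\infty(\mathbb R;L^2(\Omega_a))$. Moving $\ell$ to the line
$\re\lambda=x$ gives $\|u(t)\|\le Ce^{(\tau-t)x}$ for all $x\ge x_0$. So $u(t)=0$
for $t>\tau$.

Put $F(t)=u(T-t)$ for $0\le t\le T$. Then
$w(T)=\int_0^\infty\mathcal E(t)u(t)\dd t$, and Fubini's theorem gives
\[
\langle w(T),\phi_m\rangle
=\frac1{2\pi i}\int_\ell\frac{\psi'\,\langle V(\psi),\phi_m\rangle}{\psi+\mu_m}\dd\lambda
=\frac1{2\pi i}\int_{\psi(\ell)}\frac{\langle V(z),\phi_m\rangle}{z+\mu_m}\dd z .
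\]
Let $z_r=\psi(x_0+ir)$, with $r$ large. We close the part of $\psi(\ell)$ between
$\bar z_r$ and $z_r$ by the arc of the circle $|z|=|z_r|$ which crosses the
negative axis. As $\psi(\ell)$ does not meet $(-\infty,0]$, the closed path winds
once around $-\mu_m$.

On the arc we have $\Xi\le\tau x_0$. Indeed, $\re\chi(z_r)=x_0$ and
$\arg z_r\to\pi/2$. For $\arg z_r\le\arg z\le\vartheta_1$, the derivative of
$\re\chi$ with respect to $\arg z$ is $\re(iz\chi'(z))$, which is negative because
$\chi'\to1$. The lower part of the arc is symmetric, and $\Xi=0$ outside $S_1$.

By~\eqref{eq:V}, the integral over the arc tends to zero as $r\to+\infty$.
Therefore $\langle w(T),\phi_m\rangle=\langle V(-\mu_m),\phi_m\rangle=y_m$. If $y$
is real, $F$ can be replaced by its real part.
\end{proof}

\paragraph{The proof of item~\ref{it:pos} of Theorem~\ref{th:main}.}
By~\eqref{eq:decay}, Theorem~\ref{th:reach} applies to $y=-E(T)w_0$. This gives
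the distributed control, and $w=Ew_0+\mathcal E*F$ is continuous.

For the boundary control, we push a small piece of $\Gamma_a$ outwards. This
gives a bounded connected $C^2$ domain $\tilde\Omega\supset\Omega$ with
$\partial\Omega\setminus\Gamma_a\subset\partial\tilde\Omega$ and
$\tilde\Omega\setminus\overline\Omega\ne\emptyset$. Being critical does not depend
on the domain. So we can extend $w_0$ by zero and steer it to zero in
$\tilde\Omega$ at time $T$, with a control acting in a ball of
$\tilde\Omega\setminus\overline\Omega$. Let $\tilde w$ be the solution, and let $f$
be its trace on $\partial\Omega$, which vanishes outside $\Gamma_a$.

Let $\tilde A$ be the Dirichlet Laplacian of $\tilde\Omega$. By~\eqref{eq:sect},
$(\psi-\tilde A)^{-1}$ has norm $O(|\lambda|^{-1})$ in $L^2$ and
$O(|\lambda|^{-1/2})$ from $L^2$ to $H^1_0$. The trace inequality
$\|v\|^2_{L^2(\partial\Omega)}\le C\|v\|_{L^2}\|v\|_{H^1}$ and (A1) with $p=3/4$
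give $\|f(t)\|\le Ct^{-1/4}e^{Ct}$. So $f\in L^2(0,T;L^2(\Gamma_a))$.

The transform of $\tilde w|_\Omega$ belongs to $H^1(\Omega)$, solves
$(\psi-\Delta)v=(\psi/\lambda)w_0$ and has trace $\hat f$. Hence it is given
by~\eqref{eq:hat} with $F=0$. Cutting $f$ off at $T$ does not change the solution on
$(0,T)$. So this solution is $\tilde w|_\Omega$, which is continuous and vanishes
at $T$. \qed

\paragraph{The proof of Lemma~\ref{le:mult}.}
We build a subharmonic weight and apply (A4). The number
$B_0=\sup_{\partial S_1}(\tau\re\chi+2|z|^{3/4})$ is finite, since
$\vartheta_1>\pi/2$. For $b>R_1$ put
\[
\varphi_-(z)=-\re\,(b-z)^{3/4},\qquad
\varphi_+(z)=\tau\re\chi(z)-\re z^{3/4}-B_0-b^{3/4}-1 .
\]
The function $\varphi_-$ is continuous on $\mathbb C$, harmonic outside
$[b,+\infty)$, and satisfies $|\varphi_-|\le|z|^{3/4}+b^{3/4}$. The function
$\varphi_+$ is harmonic on $S_1$. On $\partial S_1$ we have
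$\varphi_+\le\varphi_--1$. We fix $b$ so large that, for $x\ge b$,
\[
\varphi_+(x)-\varphi_-(x)\ge\tau\chi(x)-4x^{3/4}-B_0-1\ge1 .
\]
Define $\varphi=\max\{\varphi_-,\varphi_+\}$ on $S_1$ and $\varphi=\varphi_-$
elsewhere. It equals $\varphi_-$ near $\partial S_1$ and $\varphi_+$ near
$[b,+\infty)$. So $\varphi$ is subharmonic and Lipschitz on $\mathbb C$. Moreover
\begin{equation}\label{eq:phi}
\varphi(z)\le C+\Xi(z)-c|z|^{3/4},\qquad\varphi(-\mu_n)=-(b+\mu_n)^{3/4}.
\end{equation}
Indeed, the inequality holds for $\varphi_+$ on $S_1$, because
$\frac34\vartheta_1<\frac\pi2$. It holds for $\varphi_-$ when
$|\arg z|\ge2\pi/5$, because then $\frac34|\arg(b-z)|\le\frac{9\pi}{20}$. For
$|\arg z|\le2\pi/5$ and $|z|$ large, $\varphi=\varphi_+$.

Let $s_n=(\mu_1/\mu_n)^{1/12}\le1$. We apply (A4) to $s_n\varphi$ at the point
$-\mu_n$. By~\eqref{eq:phi}, we get an entire $v_n$ with $v_n(-\mu_n)=1$ and
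\[
|v_n(z)|\le C(1+\mu_n)^3(1+|z|)^3\exp\bigl(C\mu_n^{2/3}+\Xi(z)-cs_n|z|^{3/4}\bigr).
\]
Since $(1+|z|)^3e^{-cs_n|z|^{3/4}/2}\le Cs_n^{-4}$, the polynomial factors are
absorbed by a change of the constants. \qed

\section{The systems which have a critical time}\label{sec:ex}

\subsection{The proof of item~\ref{it:param} of Theorem~\ref{th:class}}

We solve~\eqref{eq:id} for the inverse $\chi$ of $\psi$, by integrating both
sides. Fix $\beta<1$ larger than the order of $g$, and angles
$\pi/2<\vartheta_1<\vartheta<\min\{\vartheta_0,2\pi/3\}$. By Hadamard's theorem,
$g(z)=\prod(1-z/z_n)$ with $\sum|z_n|^{-\beta}<+\infty$. For $R$ large and
$z\in S(R,\vartheta)$ we have $|z-z_n|\ge c(|z|+|z_n|)$, and hence
\[
\Bigl|\frac{g'(z)}{g(z)}\Bigr|\le C\sum_n\frac1{|z|+|z_n|}\le C|z|^{\beta-1}.
\]
So the branch of $L=T^{-1}\log g$ which is real on the real axis is $O(|z|^\beta)$.

For $b=1$ and for $b=g$, define
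\[
P_b^\pm(z)=-\int_z^{z+\infty e^{\pm i\vartheta}}b(\zeta)e^{T\zeta}\,\frac{\dd\zeta}\zeta,
\qquad-\frac\pi4\le\pm\arg z\le\vartheta .
\]
These are primitives of $b(z)e^{Tz}/z$. The ray of integration stays in the same
sector, at distance at least $c|z|$ from the origin, and the logarithmic
derivative of $b(\zeta)/\zeta$ tends to zero there. By dominated convergence,
uniformly as $z\to\infty$,
\begin{equation}\label{eq:P}
P_b^\pm(z)=\frac{b(z)e^{Tz}}{Tz}\,(1+o(1)).
\end{equation}
For $|\arg z|\le\pi/4$ the residue theorem gives
\begin{equation}\label{eq:per}
P_b^-(z)-P_b^+(z)=2\pi i\,b(0)=2\pi i .
\end{equation}

For large $z$ with $-\pi/8\le\pm\arg z\le\vartheta_1$, consider the equation
\begin{equation}\label{eq:eta}
P_1^\pm\bigl(z+L(z)+\eta\bigr)=P_g^\pm(z),\qquad|\eta|\le1/T .
\end{equation}
By~\eqref{eq:P}, the ratio of the two sides is $e^{T\eta}(1+o(1))$, uniformly in
$\eta$. By Rouch\'e's theorem there is exactly one solution $\eta_\pm(z)$. It is
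holomorphic and tends to zero. By~\eqref{eq:per} the two equations are equivalent
where both are defined; this is where $g(0)=1$ is used. So $\eta_+$ and $\eta_-$
form a single function $\eta$. It is real on the real axis, because conjugation
exchanges the two equations.

Put $\chi=z+L+\eta$. Then $\chi(z)=z+O(|z|^\beta)$, and
differentiating~\eqref{eq:eta} gives
\begin{equation}\label{eq:ode}
\frac{\chi'(z)}{\chi(z)}\,e^{T\chi(z)}=\frac{g(z)e^{Tz}}z .
\end{equation}
By (A3), $\chi$ has an inverse $\psi(\lambda)=\lambda+O(|\lambda|^\beta)$ on a
smaller truncated sector, and $\psi$ satisfies~\eqref{eq:id}. By (A1), the
function $\lambda/\psi-1=O(|\lambda|^{\beta-1})$ is the transform of a real kernel
$N$ with $|N(t)|\le Ct^{-\beta}e^{Ct}$. With $K=\delta$, this is the required
system.

For uniqueness, take any system with $k_0=1$ which satisfies
Assumption~\ref{ass} and~\eqref{eq:id}. The inverse $\chi$ of its function $\psi$
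satisfies~\eqref{eq:ode}, on a sector which we may assume to have the angle
$\vartheta_1$. Hence $e^{T(\chi-z-L)}=\chi/(z\chi')\to1$. Since $\chi-z-L$ is
continuous, and real on the real axis, it tends to zero. The function
$P_1^+(\chi(z))-P_g^+(z)$ is constant by~\eqref{eq:ode}, and it tends to zero along
$\arg z=\vartheta_1$ by~\eqref{eq:P}. So $\chi-z-L$ is the solution
of~\eqref{eq:eta}, and $\psi$ is unique.

Finally, $\psi(\lambda)=\lambda$ satisfies~\eqref{eq:id} exactly when
$g\equiv1$. \qed

\subsection{The proof of item~\ref{it:ex} of Theorem~\ref{th:class}}

The assumptions of~\cite{P} concern a whole sector, down to its vertex. To check
them we construct $\psi$ in a different way. For $\lambda\ne0$ with
$|\arg\lambda|<2\pi/3$, let $z=z(s,\lambda)$ solve
\[
\partial_sz=-\frac z{1+sz},\qquad z(0,\lambda)=\lambda,\qquad0\le s\le\tfrac14 .
\]
As long as $|\arg z|\le5\pi/6$ we have $|1+sz|\ge1/2$, and therefore
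$|\log(z/\lambda)|\le2s\le1/2<\pi/6$. So the solution exists on $[0,1/4]$, is
holomorphic in $\lambda$, and satisfies $|\arg z|<5\pi/6$. Put
\[
\psi(\lambda)=z(\tfrac14,\lambda),\qquad
J(\lambda)=\frac\lambda{\psi(\lambda)}=\exp\int_0^{1/4}\frac{\dd s}{1+sz(s,\lambda)} .
\]
Since $|1+sz|\ge c(1+s|\lambda|)$, we have $J-1=O(\log|\lambda|/|\lambda|)$ at
infinity.

The differential equation is also solvable for all small complex $\lambda$, so $J$
is holomorphic in a disc around $0$. We can therefore invert $\hat N=J-1$ along
the rays $-\epsilon+re^{\pm3\pi i/5}$, $r\ge0$, with $\epsilon>0$ small. This gives
a real kernel with $|N(t)|\le Ct^{-1/2}e^{-\epsilon t}$, so $N\in L^1(0,+\infty)$.

Take $K=\delta$. On the sector $|\arg\lambda|<2\pi/3$, the function $J$ is
holomorphic, has no zeros and tends to $1$ at infinity, and $\psi$ takes its values
in $|\arg z|<5\pi/6$. So \cite[Assumption~4]{P} holds with $\theta=\pi/6$ and
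$\theta_A=\pi/3$.

It remains to verify~\eqref{eq:id}. Let $Q=(1+sz)\,e^z\,z^{-1}\,\partial_\lambda z$.
Differentiating the equation in $\lambda$ gives
$\partial_s\log\partial_\lambda z=-(1+sz)^{-2}$. Taking the four factors of $Q$ in
order, we find
\[
\partial_s\log Q=\Bigl(\frac z{1+sz}-\frac{sz}{(1+sz)^2}\Bigr)-\frac z{1+sz}
+\frac1{1+sz}-\frac1{(1+sz)^2}=0 .
\]
Comparing $s=1/4$ with $s=0$, we obtain
\[
\Bigl(1+\frac{\psi}4\Bigr)e^{\psi}\,\frac{\psi'}\psi=\frac{e^\lambda}\lambda .
\]
So $T=1$ is critical, $E(1)=(I+\frac14A)e^A$, and the system is not reducible.
By Theorem~\ref{th:main} it is controllable to zero at time $1$ and at no other
time. \qed

\subsection{The proof of Corollary~\ref{cor}}

In case~\ref{it:log}, take $k_0=1$ and suppose that $T$ is critical. We have
$\chi(z)-z=o(\log|z|)$, so~\eqref{eq:g} gives $|g(z)|\le C|z|^{1/2}$ on $S_1$. The
Phragm\'en--Lindel\"of theorem, applied to $g(z)/(1-z)^{1/2}$, gives the same growth
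for $|\arg z|\ge\vartheta_1$. So $g$ is constant, $g\equiv1$. By
item~\ref{it:param} of Theorem~\ref{th:class} the system is reducible, a
contradiction.

In case~\ref{it:pow}, first let $k_0=0$. Then $\psi\sim a\lambda^\alpha$ with
$\alpha<1$, and Assumption~\ref{ass} forces $a>0$ and $\alpha>0$. So
item~\ref{it:zero} of Theorem~\ref{th:main} applies.

Now let $k_0=1$. Since the system is not reducible,
\[
\psi(\lambda)-\lambda=\frac{\lambda(\hat K_0-\hat N)}{J}=a\lambda^\beta(1+o(1)),
\qquad a\in\mathbb R\setminus\{0\},\quad\beta<1 .
\]
If $\beta\le0$ we are in case~\ref{it:log}. Let $0<\beta<1$ and suppose that $T$ is
critical. For large $|\lambda|$, the function $\psi$ continues analytically to
$|\arg\lambda|<3\pi$ on the Riemann surface of the logarithm, with the same
asymptotics and with $\psi'\to1$. Identity~\eqref{eq:id} persists, and it gives
\[
\log|g(\psi(\lambda))|=-aT\re\lambda^\beta+o(|\lambda|^\beta).
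\]
By Rouch\'e's theorem, for large $x>0$ the equation $\psi(\lambda)=x$ has a solution
$\lambda\sim x$ and a solution $\lambda\sim xe^{2\pi i}$. So $x^{-\beta}\log|g(x)|$
tends both to $-aT$ and to $-aT\cos2\pi\beta$. This is impossible. \qed

\appendix
\section{Appendix: facts from complex analysis}

For the theorems of Hadamard and of Phragm\'en--Lindel\"of we refer to~\cite{Le}.
The other facts used in the paper are also standard; we state them with the reasons
why they hold.

\paragraph{(A1) Inverse transforms.}
Let $\Phi$ be holomorphic near $S(R,\vartheta)$, with values in a Banach space, and
let $\|\Phi(\lambda)\|\le C|\lambda|^{-p}$ with $p>0$. Then
$\frac1{2\pi i}\int_{\CC}e^{\lambda t}\Phi(\lambda)\dd\lambda$ is analytic for
$t>0$, is $O(t^{p-1}e^{R't})$ for every $R'>R$, and has Laplace transform $\Phi$.

The bound follows by integrating over $\partial S(r,\vartheta)$ with
$r=\max\{R,1/t\}$. The last statement follows from Fubini's theorem and Cauchy's
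formula; compare \cite{Pr} and the appendix of~\cite{P}.

\paragraph{(A2) Uniqueness in a half plane.}
Let $\Phi$ be holomorphic and bounded on $\re z\ge0$. Then $\Phi\equiv0$ in each of
these cases: $\Phi(iy)=O(e^{-s|y|})$ for some $s>0$; or $\Phi(x)=O(e^{-sx})$ as
$x\to+\infty$ for every $s>0$.

In the first case $\int\log|\Phi(iy)|\,(1+y^2)^{-1}\dd y=-\infty$, which is
impossible for a nonzero bounded function. In the second, the
Phragm\'en--Lindel\"of theorem, used first in the two quadrants and then in the half
plane, gives $|e^{sz}\Phi(z)|\le\sup|\Phi|$ for every $s$.

\paragraph{(A3) Maps close to the identity.}
Let $\Phi$ be holomorphic on $S(R,\vartheta)$ with $\Phi(\lambda)/\lambda\to1$, and
let $\pi/2<\vartheta''<\vartheta'<\vartheta$. For $R'$ large, $\Phi$ is injective on
$S(R',\vartheta')$ and $\Phi'\to1$ there. The image contains a neighborhood of some
$S(R'',\vartheta'')$, on which $\Phi^{-1}(z)/z\to1$ and $(\Phi^{-1})'\to1$.

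Cauchy's estimates give $\Phi'\to1$. So $\log\Phi$, as a function of $\log\lambda$ on
a convex half strip, has a derivative with positive real part, and it is
injective. The statements on the image follow from Rouch\'e's theorem on the discs
$|\lambda-z|\le\epsilon|z|$.

\paragraph{(A4) Entire functions with a prescribed weight.}
Let $\varphi$ be subharmonic and Lipschitz on $\mathbb C$, and let
$z_0\in\mathbb C$. There is an entire function $v$ with $v(z_0)=1$ and
\[
|v(z)|\le C(1+|z-z_0|)^3\,e^{\varphi(z)-\varphi(z_0)},
\]
where $C$ depends only on an upper bound for the Lipschitz constant.

We may assume $z_0=0$ and $\varphi(0)=0$. H\"ormander's theorem
\cite[Theorem~4.4.2]{Ho} states that $\bar\partial u=\omega$ has a solution with
\[
\int_{\mathbb C}|u|^2e^{-2\varphi}(1+|z|^2)^{-2}\le\int_{\mathbb C}|\omega|^2e^{-2\varphi}
\]
whenever the right side is finite. Take $\omega=z^{-1}\bar\partial\eta$, where $\eta$
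is a fixed smooth function, supported in the unit disc and equal to $1$ near $0$.
Then $v=\eta-zu$ is entire. Since $u$ is holomorphic near $0$, we have $v(0)=1$.
Also $\int|v|^2e^{-2\varphi}(1+|z|^2)^{-3}\le C$. The mean value inequality on discs
of radius $1$ gives the pointwise bound.

\end{document}
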